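# Exhaustible Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Haupt and Hitzig's model of opaque contracts, a firm announces a distribution of pay and gives the high payments to the agents who are cheapest to pay. But each payment tells its recipient something about herself. We ask what opacity is worth over a sequence of one-period contracts when the cost of paying an agent is permanent and each announcement must be true of agents with the same pay record. Agents have smooth, strictly concave utility satisfying Inada conditions. With finitely many actions, the firm's total gain over transparency is bounded in the horizon. Under constant absolute risk aversion, one period exhausts it. Under decreasing absolute risk aversion and a fixed effort target, we compute its long-horizon limit exactly. The limit is approached by paying each agent of below-average cost a single jackpot, with the cheapest agents waiting longest. This ordering depends on neither the utility function nor the technology. If absolute risk aversion decreases strictly, all asymptotically optimal plans pay the same jackpots in the limit.

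## 1 Introduction

A firm can describe its pay policy truthfully without telling any employee what she will be paid. Haupt and Hitzig (2023) formalize this with *described contracts*. The firm announces a lottery to a group, and the payments made in the group must match that lottery. The firm gains by directing large payments to the people it can pay most cheaply.

In their model each agent is paid once, but the employees and drivers who motivate it are paid many times. An employee who is promised even odds of a high bonus every year, and never receives one, has evidence that the description does not apply to her. We therefore require each description to be true of the agents who share a pay record.

The firm's informational advantage then becomes a stock that is depleted by use. How much is the stock worth, and how should the firm spend it?

### 1.1 Introductory Example

Take Haupt and Hitzig's firm with two equally large divisions. A dollar of bonus costs the firm $1$ in one division and $1/4$ in the other. Employees do not know which cost applies to them. An employee who exerts effort $a\in[0,1]$ for a bonus $x$ has expected utility $a\sqrt x-a^2/2$.

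Suppose the firm wants full effort, which requires $\mathbb E\sqrt x\ge1$. A transparent bonus of $1$ costs $5/8$ per year. The best one-year opaque scheme announces:

> Half of you will receive 64/25 and half will receive 4/25.

The cheap employees get the large bonus, and the firm saves $9/40$. Every pay record now identifies its owner's cost, so the firm never saves anything again.

With three years, the firm does better by paying off the cheap employees gradually. Each year it gives a jackpot to some of them and then moves those winners to the transparent contract. Everyone else stays in a pool.

| Year | Average cost in pool | Share of pool that wins | Jackpot | Other bonuses |
|---|---|---|---|---|
| 1 | 5/8 | 1/4 | 4 | 4/9 |
| 2 | 3/4 | 1/5 | 49/9 | 4/9 |
| 3 | 7/8 | 1/6 | 64/9 | 4/9 |

Each lottery has $\mathbb E\sqrt x=1$ and is accurate given the employee's record. The total saving is $3/8$. We show below that the optimal saving over $T$ years is exactly
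$$\frac{9T}{16T+24}.$$
Patience multiplies the value of opacity by up to $5/2$. Even so, opacity over an unlimited horizon is worth less than one year's transparent bonus bill.

### 1.2 Overview

Section 2 presents the model. Section 3 first bounds the total value of opacity by an entropy of the cost distribution (Theorem 1).

The main result, Theorem 2, gives the exact long-horizon value under decreasing absolute risk aversion and a fixed effort target. The firm empties its pool *from the middle outward*. Moderately cheap agents receive small jackpots early. The cheapest agents stay pooled with the most expensive ones and receive the largest jackpots at the end. Jackpots are attached to the best-paid output, so the technology matters only through the highest transparent wage.

We then ask which features of this plan are necessary. Under strictly decreasing absolute risk aversion, the limiting jackpots are unique (Theorem 3). Under the same condition, at any horizon and even with flexible effort, it is never optimal to pay an agent more than the highest transparent wage twice (Theorem 4).

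Section 4 applies the results to ride-hailing. Section 5 discusses related work, including the theory of variance swaps, from which we take the extremal martingale behind Theorem 2.

## 2 Model

A principal employs a unit mass of agents for $T$ periods, without discounting. Each agent has a permanent state $s$ in a finite set, drawn from a full-support distribution and observed only by the principal.

In each period the agent takes a hidden action $a\in A$, produces an output $q$ in a finite set $Q$ with probability $\pi(q\mid a)$, and is paid $x\in X$. The agent receives $u(x)-c(a)$ and the principal receives $b(a,s)-\tau_sx$. We call $\tau=\tau_s$ the agent's *cost*. It has mean $m$, minimum $L>0$ and maximum $H>L$.

**Assumption 1.** $X$ is an interval unbounded above. The function $u$ is continuous on $X$ and $C^3$ in its interior, where $u'>0>u''$ and $u'$ takes every positive value.

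Let $R=-u'/u''$ denote risk tolerance. We say that $u$ is *DARA* if $R'\ge0$, *strictly DARA* if $R'>0$, and *CARA* if $R$ is constant.

The principal may induce any action in a set $A_0\subseteq A$. She has a *fixed target* if $A_0$ is a singleton, as in the cost-minimization step of Grossman and Hart (1983).

An agent's *record* $r_t$ lists her labels, outputs and payments through period $t$. Period $t$ runs as follows.

1. The principal draws a label $k_t$ for each agent, depending on $s$ and $r_{t-1}$. Agents with the same $h=(r_{t-1},k_t)$ form a *group*.
2. She communicates a contract $\hat g_h:Q\to\Delta(X)$ to the group. Its members take it at face value and choose $a_h\in A_0$.
3. Output $q_t$ is drawn, and the payment $x_t$ is drawn from a realized contract $g_h(q_t,s)$.

All lotteries have finite support.

**Definition 1 (Plan).** A *plan* is a collection of these objects such that, for every group $h$,
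$$\hat g_h(q)=\sum_s\mathbb P(s\mid h)\,g_h(q,s)\quad\text{for all }q,\tag{Consistency}$$
$$a_h\in\arg\max_{a\in A}\ \sum_q\pi(q\mid a)\,\mathbb E_{\hat g_h(q)}u(x)-c(a),\tag{IC}$$
and the maximum in (IC) is nonnegative (IR).

For $T=1$, a plan is a described contract. Each contract covers one period, so promises of future pay play no part in (IC) or (IR).

**Assumption 2.** Each $a\in A_0$ has a cheapest deterministic contract $w^a:Q\to X$ satisfying (IC) and (IR), with expected payment $C(a)$. The maximum $v_s=\max_{a\in A_0}[b(a,s)-\tau_sC(a)]$ exists for each $s$. The *transparent wages* $w^a(q)$, for $a\in A_0$ and $\pi(q\mid a)>0$, have a supremum $\bar w$ in the interior of $X$.

Both assumptions are maintained except in Appendix B. If the state is disclosed, a lottery can be replaced by its certainty equivalent. Transparency therefore earns $v_s$ per period.

**Definition 2 (Value of opacity).** The *value* of a plan is $\sum_{t\le T}\mathbb E[b(a_t,s)-\tau x_t-v_s]$. Its supremum over plans is $\Omega_T$.

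A transparent period can always be appended to a plan, so $\Omega_T$ is nondecreasing in $T$.

## 3 Properties of Optimal Plans

### 3.1 The Stock of Opacity

Let $Z_t=\mathbb E[\tau\mid r_{t-1},k_t]$ and $Y_t=\mathbb E[\tau\mid r_t]$ be an agent's expected cost before and after she is paid. With $n=2T+1$, the sequence
$$(M_0,\dots,M_n)=(m,Z_1,Y_1,\dots,Z_T,Y_T,\tau)$$
is a martingale in $[L,H]$. The next definition prices its movements.

**Definition 3 (Gain function).** For a wage $w$ and $z,y>0$, let
$$\Lambda_w(x;z,y)=z\,\frac{u(x)-u(w)}{u'(w)}-y(x-w),\qquad \gamma_w(z,y)=\max_{x\in X}\Lambda_w(x;z,y).$$

The first term values the agent's extra utility at its price in a group of average cost $z$. The second is the cost of supplying that utility to an agent of cost $y$.

For interior $w$, the maximizer $\chi_w(z,y)$ solves $u'(\chi_w)=(y/z)u'(w)$. Differentiating gives $\partial_z\chi_w=R(\chi_w)/z$ and $\partial_y\chi_w=-R(\chi_w)/y$. Since $\partial_y\gamma_w=w-\chi_w$ and $\gamma_w(z,z)=0$,
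$$\gamma_w(z,y)=\int_z^y(y-v)\,\kappa_w(z,v)\,dv,\qquad \kappa_w(z,v)=\frac{R(\chi_w(z,v))}{v}.\tag{1}$$
If $w=\min X$, we read $1/u'(w)$ as $0$, so that $\chi_w=w$ and $\gamma_w=0$, and we set $\kappa_w=0$. Under DARA, $\kappa_w(z,v)$ is nondecreasing in both $w$ and $z$.

Write $w_t=w^{a_t}(q_t)$.

**Lemma 1.** *For every period-$t$ group $h$ and every $\eta>0$,*
$$\mathbb E[b(a_t,s)-\tau x_t-v_s\mid h]\le\mathbb E[\Lambda_{w_t}(x_t;\eta,Y_t)\mid h]\le\mathbb E[\gamma_{w_t}(\eta,Y_t)\mid h].$$

**Proof.** Given $h$, output is independent of $s$. By the definition of $v_s$, the left side is at most $\mathbb E[\tau(w_t-x_t)\mid h]$. This equals $\mathbb E[Y_t(w_t-x_t)\mid h]$, because $r_t$ determines $w_t$ and $x_t$.

The vectors of output-contingent utilities $(U_q)$ that satisfy (IC) and (IR) for $a=a_h$ form a convex set. The vector $(u(w^a(q)))_q$ minimizes $\sum_q\pi(q\mid a)u^{-1}(U_q)$ on this set. The derivative toward the utilities promised by $\hat g_h$ is therefore nonnegative. By consistency, this says
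$$\mathbb E\left[\frac{u(x_t)-u(w_t)}{u'(w_t)}\,\middle|\,h\right]\ge0.$$
Adding $\eta$ times this expression proves the first inequality. The second holds by definition. ∎

For a $C^2$ function $\phi$, let $D_\phi(z,y)=\phi(y)-\phi(z)-\phi'(z)(y-z)$. The martingale property gives
$$\mathbb E_{i-1}D_\phi(M_{i-1},M_i)=\mathbb E_{i-1}\phi(M_i)-\phi(M_{i-1}),\tag{2}$$
where $\mathbb E_{i-1}$ conditions on the information that defines $M_{i-1}$.

Let $\bar R$ be the supremum of $R(\chi_w(z,y))$ over interior transparent wages $w$ and $z,y\in[L,H]$. It is finite if $A_0$ is finite or $u$ is DARA.

**Theorem 1.** *For every $T$,*
$$\Omega_T\le\bar R\,\big(\mathbb E[\tau\log\tau]-m\log m\big).$$
*If $u$ is CARA, then $\Omega_T=\Omega_1$ for every $T$.*

**Proof.** Take $\phi(y)=y\log y$. By (1), $\gamma_{w_t}\le\bar RD_\phi$. Apply Lemma 1 with $\eta=Z_t$, add the nonnegative terms $\bar RD_\phi$ for the other steps of $M$, and sum using (2).

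Now let $R\equiv1/\rho$, so that $X=\mathbb R$. The same argument, keeping the first-period loss from the choice of action, bounds the value of a plan by
$$\mathbb E[b(a_1,s)-\tau C(a_1)-v_s]+\rho^{-1}\mathbb E[\phi(\tau)-\phi(Z_1)].$$
One period suffices to attain this bound. Keep the first-period groups and actions, and pay $w_1-\rho^{-1}\log(\tau/Z_1)$. Given the group and the output, $\mathbb Ee^{-\rho x}=e^{-\rho w_1}$, so (IC) and (IR) hold. The saving is $\rho^{-1}\mathbb E[\tau\log(\tau/Z_1)]$, which is the second term above. ∎

### 3.2 Geometric Characterization

Give each agent a *rank* $p$, uniform on $[0,1]$, such that her cost $\tau(p)$ is nondecreasing in $p$. Ties are broken at random. Call an agent *cheap* if $\tau<m$. Let $p_0$ be the mass of cheap agents, and let $d>0$ be the distance from $m$ to the largest cheap cost.

**Definition 4 (Outer pools).** For $\xi\in[m,H]$, the pool $B_\xi$ contains all agents with $\tau\ge\xi$, together with just enough of the lowest-ranked agents to make its average cost $\xi$. That is, $B_\xi=\{\tau\ge\xi\}\cup\{p\le p(\xi)\}$, where $p(\xi)\in[0,p_0]$ solves
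$$\int_0^{p(\xi)}(\xi-\tau(p))\,dp-\mathbb E(\tau-\xi)^+=0.$$

On a graph of cost against rank, this equates two areas on opposite sides of the horizontal line at height $\xi$.

As a function of its upper limit, the left side is nonpositive at $0$, is nonnegative at $p_0$, and has slope at least $d$. Its slope in $\xi$ lies in $(0,1]$. Hence $p(\xi)$ is unique, is $1/d$-Lipschitz, and decreases strictly from $p_0$ to $0$. The pools are nested, and $B_m$ is the whole population.

An agent's *exit level* is $\zeta=\max\{\xi:\text{she belongs to }B_\xi\}$. If she is not cheap, then $\zeta=\tau$. Among cheap agents, lower ranks have higher exit levels.

From now on we omit the subscript $w$ when $w=\bar w$. Define
$$\Gamma=\mathbb E\,\gamma(\zeta,\tau).$$

**Theorem 2.** *Suppose $u$ is DARA. Then $\Omega_T\le\Gamma$ for every $T$. If the principal has a fixed target, then*
$$\Omega_T=\Gamma-O(1/T).$$

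We first rewrite $\Gamma$. Let
$$\phi_\xi(y)=\int_\xi^y(y-v)\,\partial_z\kappa(\xi,v)\,dv,\qquad\text{where}\quad\partial_z\kappa(z,v)=\frac{R'(\chi)R(\chi)}{zv}.$$
By (1), $\partial_z\gamma(\xi,y)=\phi_\xi(y)-(y-\xi)\kappa(\xi,\xi)$. Integrate from $m$ to $\zeta$ at $y=\tau$, and use $\mathbb E[\tau-\xi;B_\xi]=0$. This gives, with or without DARA,
$$\Gamma=\mathbb E\gamma(m,\tau)+\int_m^H\mathbb E[\phi_\xi(\tau);B_\xi]\,d\xi.\tag{3}$$

Let $M_i^*=\max_{j\le i}M_j$ and
$$G_i=\int_{M_{i-1}}^{M_i}(M_i-v)\,\kappa(M^*_{i-1},v)\,dv.$$
Under DARA, $G_i\ge\gamma(M_{i-1},M_i)\ge0$.

The next lemma is a discrete-time form of an extremal property of the Perkins embedding due to Hobson and Klimmek (2012, 2013). We prove it directly because Theorem 3 needs the remainder.

**Lemma 2.** *Under DARA, $\sum_i\mathbb EG_i\le\Gamma$.*

**Proof.** Expanding $\kappa(M^*_{i-1},v)$ in its first argument gives
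$$G_i=D_{\gamma(m,\cdot)}(M_{i-1},M_i)+\int_m^H\mathbf 1\{M^*_{i-1}\ge\xi\}\,D_{\phi_\xi}(M_{i-1},M_i)\,d\xi.$$
By (2), the first terms sum in expectation to $\mathbb E\gamma(m,\tau)$.

Fix $\xi\in(m,H)$. Let $E_\xi=\{M_n^*\ge\xi\}$, and let $\nu$ be the first index with $M_\nu\ge\xi$. The function $\phi_\xi$ is convex and nonnegative. By (2), the integrands at $\xi$ sum in expectation to
$$\mathbb E[\phi_\xi(\tau)-\phi_\xi(M_\nu);E_\xi]\le\mathbb E[\phi_\xi(\tau);E_\xi].$$
Optional stopping also gives $\mathbb E[\tau-\xi;E_\xi]=\mathbb E[M_\nu-\xi;E_\xi]\ge0$.

Put $y_\xi=\tau(p(\xi))$, $\lambda_\xi=\phi_\xi(y_\xi)/(\xi-y_\xi)\ge0$, and
$$\psi_\xi(y)=\phi_\xi(y)+\lambda_\xi(y-\xi).$$
This convex function vanishes at $y_\xi$ and at $\xi$. Members of $B_\xi$ have costs outside $(y_\xi,\xi)$, and nonmembers have costs in $[y_\xi,\xi]$. So $\psi_\xi(\tau)$ is nonnegative on $B_\xi$ and nonpositive off it. Since $B_\xi$ has mean $\xi$,
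$$\mathbb E[\phi_\xi(\tau);B_\xi]-\mathbb E[\phi_\xi(\tau);E_\xi]=\mathbb E[|\psi_\xi(\tau)|;B_\xi\triangle E_\xi]+\lambda_\xi\mathbb E[\tau-\xi;E_\xi].$$
Together with (3), this yields
$$\Gamma-\sum_i\mathbb EG_i\ge\int_m^H\Big(\mathbb E[|\psi_\xi(\tau)|;B_\xi\triangle E_\xi]+\lambda_\xi\mathbb E[\tau-\xi;E_\xi]\Big)d\xi\ge0.\tag{4}$$
∎

**Proof of Theorem 2.** We first prove the bound and then construct plans that approach it.

*Upper bound.* By Lemma 1 and DARA, the value of any plan is at most
$$\sum_t\mathbb E\gamma_{w_t}(Z_t,Y_t)\le\sum_t\mathbb E\gamma(Z_t,Y_t)\le\sum_i\mathbb EG_i\le\Gamma.$$

*The jackpot plan.* Let $w$ be the cheapest contract for the target. Call an output *top* if $w(q)=\bar w$, and let $\bar\pi>0$ be the probability of a top output. For large $T$, set
$$N=\lfloor\bar\pi T/2\rfloor,\qquad\delta=(H-m)/N,\qquad\xi_j=m+j\delta.$$
An agent is in *stage* $j\le N$ if she has produced exactly $j-1$ top outputs and belongs to $B_{\xi_{j-1}}$. All other agents are *retired* and receive $w$. The label states the stage or retirement.

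In stage $j$, a non-top output is paid $w(q)$. After a top output, the *winners* are the cheap agents with $\zeta\in[\xi_{j-1},\xi_j)$, and they are paid $\chi(\xi_j,\tau)$. The other members receive a common wage $\omega_j$, chosen so that average utility in the pool is $u(\bar w)$.

The winners have mass at most $\delta/d$ and bounded payments. The others have mass at least $\mathbb P(\tau=H)$. So $\omega_j$ exists for large $T$, and $\omega_j=\bar w-O(\delta)$ uniformly in $j$.

Given her record and label, the rank of an agent in stage $j$ is uniform on $B_{\xi_{j-1}}$. This is because outputs are independent of rank, and all members of that pool would have received the same past labels and payments. Announcing the pool's distribution of pay is therefore consistent. Expected utility after each output is $u(w(q))$, so (IC) and (IR) hold. Conditioning on states and records turns the rank into the randomizations of Section 2.

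*Its value.* The saving from stage $j$ is $\mathbb E[\tau(\bar w-x);B_{\xi_{j-1}}]$, where $x$ is the payment after a top output. Since average utility is $u(\bar w)$, this equals $\mathbb E[\Lambda(x;\xi_j,\tau);B_{\xi_{j-1}}]$.

Each winner contributes $\gamma(\xi_j,\tau)=\gamma(\zeta,\tau)+O(\delta)$. The non-winners form the set $B_{\xi_j}\cup\{\xi_{j-1}\le\tau<\xi_j\}$, whose mean cost $y$ is within $\delta$ of $\xi_j$. Per unit mass they contribute
$$(\xi_j-y)(\omega_j-\bar w)+O\big((\omega_j-\bar w)^2\big)=O(\delta^2).$$
Stage $j$ thus saves $\mathbb E[\gamma(\zeta,\tau);\text{winners of stage }j]+O(\delta^2)$. Agents who are not cheap have $\gamma(\zeta,\tau)=0$, so the leading terms sum to $\Gamma$.

Finally, stage $j$ is weighted by the probability of at least $j$ top outputs in $T$ periods. By Chebyshev's inequality this is at least $1-4/(\bar\pi T)$. The plan's value is $\Gamma+O(1/T)$. ∎

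DARA plays two roles. Risk tolerance is highest at the highest wage, so the firm saves its information for top outputs. And a payment to a cheap agent is larger when her pool is more expensive, which again moves the risk to where it is best tolerated. The firm exploits this by keeping its cheapest agents until the pool has become expensive.

The fixed target is without loss when effort is valuable enough. Suppose $X=[0,\infty)$ and $b(a^*,s)-\tau_sC(a^*)\ge b(a,s)$ for all $s$ and all $a\ne a^*$. A group assigned another action then gains at most zero, so the upper bound holds with $\bar w$ computed from $a^*$ alone.

### 3.3 When Are Jackpots Optimal?

The assumptions on risk attitudes in Theorems 1 and 2 are also necessary.

**Corollary 1.** *Fix $u$. Then $\lim_T\Omega_T=\Gamma$ in every fixed-target problem if and only if $u$ is DARA. Also, $\Omega_T=\Omega_1$ for all $T$ in every problem if and only if $u$ is CARA.*

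**Proof.** Only necessity remains. Suppose $R'(w)\ne0$. Take one action, one output and $c=u(w)$, so that $\bar w=w$. Take $H/L$ close enough to $1$ that $\partial_z\kappa$ has the sign of $R'(w)$ on $[L,H]^2$. Lemma 1 with $\eta=m$ and Jensen's inequality give $\Omega_1\le\mathbb E\gamma(m,\tau)$.

The construction of the jackpot plan did not use DARA. If $R'(w)>0$, then (3) gives $\lim\Omega_T\ge\Gamma>\mathbb E\gamma(m,\tau)\ge\Omega_1$.

If $R'(w)<0$, then $\Gamma<\mathbb E\gamma(m,\tau)$. Reverse the order of costs in the construction. For $\xi\in[L,m]$, let $B'_\xi$ contain all agents with $\tau\le\xi$ and enough of the highest ranks to have mean $\xi$. The same calculations give the limiting value
$$\mathbb E\gamma(m,\tau)-\int_L^m\mathbb E[\phi_\xi(\tau);B'_\xi]\,d\xi>\mathbb E\gamma(m,\tau).$$
This exceeds both $\Gamma$ and $\Omega_1$. ∎

The reversed plan uses rare pay cuts in place of rare jackpots. Under strict DARA, no such alternative comes close to the optimum.

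**Theorem 3.** *Suppose $u$ is strictly DARA and the target is fixed. For a randomly drawn agent, let $e_1$ and $e_2$ be the deviations $x_t-w_t$ of largest and second largest absolute value over her career. Along any sequence of plans whose values converge to $\Gamma$,*
$$(\tau,\ M_n^*,\ e_1,\ e_2)\longrightarrow\big(\tau,\ \zeta,\ \chi(\zeta,\tau)-\bar w,\ 0\big)$$
*in distribution.*

The proof is in Appendix A. In the limit, each cheap agent receives exactly one jackpot, and every other payment is close to the transparent wage. The theorem determines the jackpots and the highest expected cost reached. It does not determine calendar dates.

Part of this structure holds at every horizon and with flexible effort.

**Theorem 4.** *Suppose $u$ is strictly DARA, and let $T$ and $A_0$ be arbitrary. A plan can be strictly improved if, with positive probability, it makes a payment above $\bar w$ after which the record leaves $\tau$ uncertain, or it pays an agent more than $\bar w$ twice.*

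**Proof.** Condition on a record $r_t$ that ends with a payment $x>\bar w$ and leaves $\tau$ uncertain.

We use the following replacement. Let $Y$ be a conditional expectation of $\tau$ given finer information. By continuity, there is an $\eta$ with $\mathbb Eu(\chi_x(\eta,Y))=u(x)$. Pay $\chi_x(\eta,Y)$ in place of $x$, and update the communicated contract. This preserves (IC) and (IR) and saves $\mathbb E\gamma_x(\eta,Y)\ge\mathbb E\gamma_{\bar w}(\eta,Y)\ge0$. By strict DARA, both inequalities are strict if $Y$ is not constant.

By Lemma 1, a later period $j$ in which $Y_j=Z_j$ almost surely earns no more than transparency. If every later period is of this kind, make them all transparent and apply the replacement with $Y=\tau$.

Otherwise, let $j$ be the first exception. At date $t$, privately simulate periods $t+1,\dots,j$ for each agent. Within each simulated period-$j$ group, apply the replacement with $Y=Y_j$. By Lemma 1 with the same $\eta$, this saves at least what that group would have gained in period $j$, and strictly more for some group. Disclose $r_t$ and the simulated record in the next label. Then run periods $j+1,\dots,T$ early and fill the remaining periods with transparent contracts. The new plan is strictly better.

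Finally, suppose the record reveals $\tau$. In all later periods $Y_j=Z_j=\tau$, and $\Lambda_{w_j}(x_j;\tau,\tau)<0$ unless $x_j=w_j$. By Lemma 1, a further payment above $\bar w$ makes the continuation strictly worse than transparency. ∎

## 4 Application: Ride-Hailing with Pay Records

### 4.1 Setting

In Haupt and Hitzig's application, a driver finds a passenger with probability $a\in[0,1]$ at effort cost $a^2/2$. She has $u(x)=\sqrt x$ on $[0,\infty)$, which is strictly DARA. The cheapest contract inducing $a$ pays $a^2$ for a ride and nothing otherwise. Here
$$\chi_w(z,y)=w\,z^2/y^2,\qquad\gamma_w(z,y)=w\,(z-y)^2/y.$$

With two cost levels, $-p'(\xi)=(m-L)/(\xi-L)^2$. Therefore
$$\Gamma=\bar w\,\frac{(m-L)(H-m)}{L}=\bar w\,\frac{\operatorname{Var}\tau}{L}.$$
For a fixed target $a>0$, the limiting value of opacity is $a^2\operatorname{Var}(\tau)/L$. If the platform can vary effort freely, it never gains more than $\operatorname{Var}(\tau)/L$ in total.

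### 4.2 Discussion

With full effort, the problem can be solved at every horizon.

**Proposition 1.** *With two cost levels and target $a=1$, let $\delta=(H-m)/T$. Then*
$$\Omega_T=\frac{(m-L)(H-m)}{L+\delta}.$$
*An optimal plan raises the pool's average cost by $\delta$ each period. In period $t$, cheap winners receive $\big(\frac{m+t\delta}{L+\delta}\big)^2$ and retire to the transparent contract. The rest of the pool receives $\big(\frac{L}{L+\delta}\big)^2$.*

The proof is in Appendix A. The introductory example is the case $L=1/4$, $H=1$, $m=5/8$.

With more cost levels, the order of exit matters. Take costs $1$, $2$ and $6$ in equal shares, again with full effort. A single period of opacity is worth $6/5$. Paying off the cost-1 drivers gradually, and then the cost-2 drivers, yields $10/3$ in the limit.

The optimal order is the reverse. The cost-2 drivers exit first, as the pool's mean rises from $3$ to $7/2$. The cost-1 drivers exit as it rises from $7/2$ to $6$. This yields $\Gamma=1/4+25/6=53/12$.

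## 5 Related Literature

Described contracts, consistency and the value of opacity are due to Haupt and Hitzig (2023). They characterize the one-period optimum by concavification and study the limit as the CARA coefficient $\rho$ grows. In our setting, Theorem 1 gives a bound of order $1/\rho$ that is uniform in the horizon.

The closest economic work is Doval and Smolin (2025), in which agents learn a designer's persistent information from repeated allocations. They show that full transparency is optimal among calibrated mechanisms under private values, and they ground their concept in long-run average payoffs. Jain and Perchet (2024) study long-run persuasion under a calibration test. Average payoffs do not distinguish between plans whose total gain is $o(T)$. Our results concern that total: its size, its exact limit, and the plans that approach it.

The gradual use of private information is the subject of Aumann and Maschler (1995). In finite zero-sum games, the informed player's total excess payoff is $O(\sqrt T)$, and this order can be attained (Mertens and Zamir, 1976). Domansky (2007) and Sandomirskiy (2018) study games in which it stays bounded. De Meyer and Fournier (2017) study an insider facing a risk-averse market. Entropy as the value of information in betting goes back to Kelly (1956).

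The pools in Definition 4 correspond to the Skorokhod embedding of Perkins (1986). Building on Kahalé (2016), Hobson and Klimmek (2012) show that the associated martingales, which drift and jump at most once, give extremal prices for variance swaps. Hobson and Klimmek (2013) prove the related result for functionals of a running maximum.

We claim no novelty for that extremal problem. Our contribution is to show that the repeated contracting problem reduces to it in the limit, with DARA as exactly the required monotonicity condition. The uniqueness of the limiting payments and the finite-horizon results require further arguments.

## 6 Conclusion

When descriptions must respect pay records, opacity has a finite total value under the conditions of Theorem 1. With DARA agents and a fixed target, the firm extracts that value through slightly reduced regular pay and rare, growing jackpots.

The analysis assumes permanent costs, one-period contracts and no saving by agents. With flexible effort and DARA utility, we have the bound $\Gamma$ and, under strict DARA, Theorem 4, but no general formula for the value. Keeping agents pooled can then distort their effort in every period, which gives the firm a reason to hurry.

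## A Proofs

**Proof of Theorem 3.** All limits are taken along the sequence of plans. Write $\Delta M_i=M_i-M_{i-1}$, and similarly for $M^*$. Call step $i$ *top* if $i=2t$ and $w_t=\bar w$.

*Step 1: the slack vanishes.* By Lemmas 1 and 2,
$$\text{value}\le\sum_t\mathbb E\Lambda_{w_t}(x_t;Z_t,Y_t)\le\sum_t\mathbb E\gamma_{w_t}(Z_t,Y_t)\le\sum_i\mathbb EG_i\le\Gamma.$$
Every gap in this chain tends to zero.

By strict DARA and compactness, there is $\beta>0$ such that, on $[L,H]^2$, we have $\kappa\ge\beta$, $\partial_z\kappa\ge\beta$, and $\kappa-\kappa_w\ge\beta$ for each of the finitely many transparent wages $w<\bar w$. Consider the gap between the sum of the $\gamma_{w_t}$ and the sum of the $G_i$. A non-top step contributes at least $\frac\beta2(\Delta M_i)^2$ to it. A top step contributes at least $\frac\beta2(M^*_{i-1}-M_{i-1})(\Delta M_i)^2$.

In (4) we have $\lambda_\xi\ge\beta d/2$. Moreover, on every path,
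$$\int_m^H(M_\nu-\xi)\mathbf 1_{E_\xi}\,d\xi=\tfrac12\sum_i(\Delta M_i^*)^2.$$
Hence the following four quantities tend to zero:

- (a) $\sum_t\mathbb E[\gamma_{w_t}(Z_t,Y_t)-\Lambda_{w_t}(x_t;Z_t,Y_t)]$;
- (b) $\sum_i\mathbb E[(\Delta M_i)^2;\ i\text{ not top}]$;
- (c) $\sum_i\mathbb E[(M^*_{i-1}-M_{i-1})(\Delta M_i)^2]$;
- (d) $\sum_i\mathbb E(\Delta M_i^*)^2$.

*Step 2: the law of the maximum.* Every subsequence has a further subsequence along which the integrand in (4) tends to zero for almost every $\xi$. Fix such a $\xi$ that is not a cost level. For each cost level $y$, let
$$\alpha_y=\mathbb P(\tau=y,E_\xi)-\mathbb P(\tau=y,B_\xi).$$
The function $\psi_\xi$ is strictly convex, so it vanishes only at $y_\xi$ and $\xi$. Thus $\alpha_y\to0$ for $y\neq y_\xi$. Also $\sum_y(y-\xi)\alpha_y=\mathbb E[\tau-\xi;E_\xi]\to0$, so $\alpha_{y_\xi}\to0$. It follows that $(\tau,M_n^*)\to(\tau,\zeta)$ in distribution.

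*Step 3: there is at most one large step.* Fix $\varepsilon>0$. Let $\iota$ be the first index with $M^*_\iota-M_\iota\ge2\varepsilon$, or $\infty$ if there is none. Let $\iota'$ be the first later index with $|M_{\iota'}-M_\iota|\ge\varepsilon$, or $n$ if there is none.

For $\iota<i\le\iota'$ we have $M^*_{i-1}-M_{i-1}\ge\varepsilon$. By orthogonality of martingale increments and (c),
$$\mathbb E[(M_{\iota'}-M_\iota)^2;\ \iota\le n]\to0.$$
Consequently, with probability tending to one:

- $M$ stays within $\varepsilon$ of $M_\iota$ after $\iota$;
- all increments of $M^*$ and all non-top steps are smaller than $\varepsilon$ in size, by (d) and (b);
- every $x_t$ is within $\varepsilon$ of $\chi_{w_t}(Z_t,Y_t)$.

The last claim follows from (a). Indeed, $\Lambda_w$ is concave in $x$ with a unique maximizer. By compactness, missing that maximizer by $\varepsilon$ or more causes a loss bounded away from zero.

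On this event, every step other than $\iota$ has size below $3\varepsilon$. Each $\chi_w$ is Lipschitz on $[L,H]^2$ and equals $w$ on the diagonal. So $x_t-w_t=O(\varepsilon)$ whenever $2t\ne\iota$.

If $\iota\le n$, then $M^*_n=M^*_{\iota-1}$, $|M_{\iota-1}-M_n^*|<2\varepsilon$ and $|M_\iota-\tau|<\varepsilon$. If step $\iota$ is top, its payment is therefore $\chi(M_n^*,\tau)+O(\varepsilon)$. If it is not top, or if $\iota=\infty$, then $M_n^*-\tau$ and all deviations are $O(\varepsilon)$. In every case,
$$e_1=\chi(M^*_n,\tau)-\bar w+O(\varepsilon),\qquad e_2=O(\varepsilon).$$
Letting $\varepsilon\to0$ and applying Step 2 completes the proof. ∎

**Proof of Proposition 1.** On $[L,H]$, define $F_0=0$ and, for $k\ge1$,
$$F_k(v)=\frac{k(v-L)(H-v)}{kL+H-v}.$$
With $\Theta=kL+H$, the function $F_k$ is an affine function minus $k^2L(\Theta-L)/(\Theta-v)$. In particular it is concave.

Consider a group with mean cost $z$ and $k+1$ periods left. Put
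$$\delta=\frac{H-z}{k+1},\qquad y=z+\delta,\qquad\eta=\frac{Ly}{L+\delta},\qquad\Psi(v)=\frac{(\eta-v)^2}{v}+F_k(v).$$
We claim that, among random variables $Y$ in $[L,H]$ with mean $z$, the one supported on $\{L,y\}$ maximizes $\mathbb E\Psi(Y)$.

For $k=0$ this holds because $\Psi$ is convex and $y=H$. For $k\ge1$, using $\Theta-y=k(L+\delta)$, we find
$$D_\Psi(y,v)=\frac{L(v-y)^2}{(L+\delta)^2}\left(\frac Lv-\frac{\Theta-L}{\Theta-v}\right)\le0,$$
with equality at $v=L$ and $v=y$. The tangent to $\Psi$ at $y$ thus lies above $\Psi$ and touches it at both points, which proves the claim.

For this two-point $Y$, we have $\mathbb P(Y=y)=(z-L)/(y-L)$ and $\mathbb E[\eta/Y]=1$. Hence
$$\mathbb E\frac{(\eta-Y)^2}{Y}=z-\eta=\frac{\delta(z-L)}{L+\delta},\qquad\mathbb EF_k(Y)=\frac{k\delta(z-L)}{L+\delta}.$$
The two terms sum to $F_{k+1}(z)$.

By Lemma 1, a group's period-$t$ gain plus the conditional expectation of $F_{T-t}(Y_t)$ is therefore at most $F_{T-t+1}(Z_t)$. By concavity, $\mathbb EF_{T-t+1}(Z_t)\le\mathbb EF_{T-t+1}(Y_{t-1})$, where $Y_0=m$. Summing over $t$ gives $\Omega_T\le F_T(m)$.

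To attain the bound, remove enough cheap drivers each period to raise the pool's mean from $z$ to $y$, and pay $x=(\eta/Y)^2$ for a ride. Then $\mathbb E\sqrt x=1$, and the saving per member is $z-\eta$. Along this plan $\delta$ stays equal to $(H-m)/T$, which gives the stated payments. ∎

## B The Role of Risk Aversion

Without risk aversion, opacity need not run out. Let $u(x)=x$ on $X=[0,\infty)$, and fix a target whose cheapest contract $w$ has expected payment $C$.

**Proposition 2.** *In this setting, $\Omega_T=T(m-L)C$.*

**Proof.** Expected pay is at least $C$ in each period, and each dollar costs at least $L$. This gives the upper bound.

To attain it, divide the agents of cost $L$ into $T$ equal cohorts. In period $t$, cohorts $1,\dots,t-1$ receive $w$, and everyone else forms a pool. If cohort $t$ makes up a share $\alpha_t$ of the pool, pay its members $w(q)/\alpha_t$ and pay the other members nothing.

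No member of the pool has been paid before, so her record reveals only that she is in the pool. Announcing the pool's lottery is therefore consistent, and the lottery has mean $w(q)$ after each output. Every dollar goes to an agent of cost $L$, so the firm saves $(m-L)C$ in each period. ∎
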